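# Cooperative Triangulation in MSBNs with Limited Disclosure of Subnet Structures

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents in a multiply sectioned Bayesian network (MSBN) can triangulate their joint dependency structure while showing each other only the subgraphs on their interfaces (d-sepsets). The resulting cliques can be far larger than those of a centralized triangulation. We ask how many additional nodes the agents must share to reduce this gap to a constant factor.

We show that the worst case is governed by an index $\eta$ of the hypertree, roughly the larger of its Strahler order and the logarithm of its maximum degree. Suppose a centralized triangulation has cliques of at most $k$ nodes and the d-sepsets have at most $s$ nodes. For every integer $c\ge1$, cliques of at most $(4c+3)k$ nodes are attainable after each d-sepset is enlarged by a factor $O\big(ck((\eta+1)^2s\log 2ks)^{1/c}\big)$. A chain of agents has $\eta=0$, so there the bound depends on neither the number of agents nor the size of their subnets. Conversely, for every hypertree with $\eta\ge1$ and all integers $k\ge4$ and $c\ge1$, there is a network with $s\le(2c+1)k$ in which cliques of at most $ck$ nodes require a d-sepset of $\Omega(\eta^{1/(2c+1)})$ nodes. The nodes to be disclosed are selected centrally, in polynomial time, from a given triangulation.

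## 1 Introduction

A multiply sectioned Bayesian network (MSBN) [17] divides a probabilistic model among agents arranged in a tree, called the hypertree. Before inference, the dependency graph of the model is triangulated. The cost of inference is exponential in the size of the resulting cliques.

Xiang [14] showed how agents can triangulate cooperatively, each revealing only the subgraphs on its d-sepsets. In his three experiments, the results were nearly as sparse as centralized triangulations. This is not guaranteed. A single private node can force a whole d-sepset to become complete, even when the dependency graph is a tree, and disclosing that one node removes the loss. With many agents, the remedy is less clear. Nodes disclosed for one d-sepset may have to pass through others, and every enlarged d-sepset constrains the triangulation anew.

We therefore ask: *how much must the agents disclose to obtain cliques within a constant factor of the centralized ones?*

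We give an upper bound (Theorem 15) and a lower bound (Theorem 16) for each hypertree. For a clique size of order $c$ times the centralized one, both depend on the hypertree as $\eta^{\Theta(1/c)}$, where $\eta$ is its branching index. The lower bound uses original d-sepsets of order $c$ times the centralized clique size. Together, the bounds identify exactly the families of hypertrees on which the disclosure can be bounded independently of the size of the system (Corollary 17). Chains form such a family. Stars and complete binary trees do not.

Earlier work on MSBNs reduces cliques by keeping several triangulations per agent [16], or gives up some privacy to make a hypertree organization exist [15]. We keep one triangulation per agent and a given hypertree.

The closest graph-theoretic results concern adding shortcuts to a tree while keeping its treewidth small. Filtser and Le [5] gave such a construction. Le, Milenković, Solomon and Than [9] determined the trade-off between treewidth and hops for up to $O(\log\log N)$ hops on $N$ nodes, and their lower bounds transfer to our problem on stars. Those results concern all pairs of nodes of a tree, and their bounds grow with $N$. Our upper bound applies to arbitrary graphs and is independent of their size, and our lower bound holds even on hypertrees of degree three. The Dealternation Lemma of Bojańczyk and Pilipczuk [3] also reconciles two tree decompositions of one graph, but does not address the elimination constraints of MSBNs. Other borrowed techniques are credited where they are used.

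Section 2 reviews cooperative triangulation, and Section 3 collects terminology. Section 4 defines the problem and reduces it to one about convex sets. Section 5 treats two agents. Section 6 builds triangulations from hierarchies of regions, and Sections 7 and 8 construct such hierarchies along a chain and on a hypertree. Section 9 proves the lower bound. Section 10 discusses computation.

## 2 Overview of cooperative triangulation

We use the graph formulation of [14, Section 4], in which $G$ is the moral graph of the MSBN.

**Definition 1** *Let $G=(V,E)$ be a connected graph. Let $T$ be a tree whose $n\ge2$ vertices are called* agents *and whose edges are called* hyperlinks. *A* sectioning *of $G$ on $T$ gives each agent $t$ a set $N_t\subseteq V$ of nodes that it* holds. *The agents holding any one node must form a nonempty subtree, and the two ends of any link must be held by a common agent.*

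*The* d-sepset *of a hyperlink $e=tt'$ is $I_e=N_t\cap N_{t'}$. A node in some d-sepset is* public.

Removing $e$ splits $T$ into two *sides*. Let $V_e^1$ and $V_e^2$ be the sets of nodes held on each side. Their intersection is $I_e$, and $G$ has no link between $V_e^1\setminus I_e$ and $V_e^2\setminus I_e$.

A node is *simplicial* if its neighbors are pairwise adjacent. A graph is *eliminable in the order* $(A,B)$ if it can be emptied by deleting simplicial nodes one at a time, those of $A$ first. Cooperative triangulation adds links to the local graphs so that their union is chordal, subject to three requirements from [14].

**Requirement 1** *For each hyperlink $e$ at an agent $t$, the graph of $t$ is eliminable in the order $(N_t\setminus I_e,I_e)$.*

**Requirement 2** *Adjacent agents have the same links within their d-sepset.*

**Requirement 3** *An agent shows an adjacent agent only the subgraph on their d-sepset.*

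Requirement 1 is the condition for the linkage trees used in communication to exist [14, Theorem 7]. Requirement 2 makes each local graph the subgraph $H[N_t]$ induced in the union $H$. The possible outputs are therefore the following graphs.

**Definition 2** *A* solution *for a sectioning is a chordal supergraph $H$ of $G$ over $V$ such that every link of $H$ lies within some $N_t$ and the graphs $H[N_t]$ satisfy Requirement 1.*

By Requirement 3, the d-sepsets determine how much of a solution is exposed.

## 3 Graph-theoretical terminologies

The *clique size* of a graph is the number of nodes in its largest clique. The *boundary* $\partial C$ of a node set $C$ consists of the nodes outside $C$ with a neighbor in $C$. Boundaries and connectedness refer to $G$ unless another graph is named. Logarithms are to base 2.

A *junction tree (JT) for $G$* is a tree of node sets, called *clusters*, such that each link lies in a cluster and the clusters containing each node form a nonempty subtree. The intersection of adjacent clusters is their *sepset*. Making every cluster complete gives a chordal graph whose cliques lie in clusters. Conversely, the maximal cliques of a chordal graph form a JT [8].

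Throughout, $k$ and $s$ are positive integers such that $G$ has a chordal supergraph of clique size at most $k$, and $|I_e|\le s$ for all $e$. We fix a JT $J_0$ formed by the maximal cliques of that supergraph. We use two standard facts.

* **(J1)** If every two members of a family of connected sets intersect or are joined by a link, then every JT has a cluster that meets them all.
* **(J2)** For every node set $Y$, some cluster $B$ of $J_0$ *halves* $Y$, meaning that each component of $G-B$ has at most $|Y|/2$ nodes of $Y$.

Fact (J1) is the Helly property of subtrees of a tree. Fact (J2) follows by applying it to the connected sets that contain more than half of $Y$.

**Definition 3** *A node set $Z$ is* convex *in a graph $H$ if any two distinct nodes of $Z$ that are joined by a path with no interior node in $Z$ are adjacent.*

Equivalently, the boundary in $H$ of each component of $H-Z$ is complete. The next lemma is known from Farber and Jamison [4].

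**Lemma 4** *A chordal graph $H$ over $N$ is eliminable in the order $(N\setminus I,I)$ iff $I$ is convex in $H$.*

Proof:

[Necessity] If $I$ is not convex, some chordless path joins two nonadjacent nodes of $I$ through nodes outside $I$. The first node of this path to be deleted is an interior node, and it is not simplicial.

[Sufficiency] Take a component $K$ of $H-I$ together with its boundary, which is complete. By Dirac's lemma [8], this chordal subgraph is complete or has two nonadjacent simplicial nodes. Hence $K$ contains a simplicial node of $H$. Deleting it keeps $I$ convex, so we can continue until only the chordal graph $H[I]$ remains. □

We shall verify convexity by cutting a JT into pieces.

**Lemma 5** *Suppose a JT for $H$ is cut into pieces by removing tree edges whose sepsets lie in $Z$. If the nodes of $Z$ occurring in each piece form a complete set in $H$, then $Z$ is convex in $H$.*

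Proof:

A node outside $Z$ occurs in only one piece, and all its neighbors occur in that piece. So the ends of a path whose interior avoids $Z$ occur in a common piece. □

## 4 The problem of limited disclosure

Let one agent hold a private node $x$ adjacent to $s$ public nodes, and let $G$ have no other links. Then $G$ is a tree and we can take $k=2$. Requirement 1 makes $x$ simplicial, so every solution has a clique of $s+1$ nodes. If $x$ is added to the d-sepset, $G$ itself is a solution.

**Definition 6** *An* enlargement *of a sectioning $(N_t)$ is a sectioning $(N'_t)$ of $G$ on the same hypertree with $N_t\subseteq N'_t$ for all $t$. Its d-sepsets are denoted by $I'_e$.*

A node is disclosed without its probability table, so the joint distribution is unchanged. The problem is to find an enlargement with small d-sepsets that has a solution with small cliques. We first put Requirement 1 into a global form.

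**Lemma 7** *Let $H$ be a chordal supergraph of $G$ whose links all lie within sets $N_t$. Then $H$ is a solution iff every d-sepset is convex in $H$.*

Proof:

A convex set remains convex in any induced subgraph containing it, so sufficiency follows from Lemma 4.

For necessity, consider a path with ends in $I_e$ and interior outside $I_e$. Its interior lies on one side of $e$. We show that its ends are adjacent by induction on the number of agents on that side. Let $t$ be the end of $e$ on that side.

Each maximal stretch of the path outside $N_t$ lies beyond a single hyperlink $f\ne e$ at $t$, and is flanked by two nodes of $I_f$. These are adjacent by induction. Skipping all such stretches gives a path in $H[N_t]$ with interior outside $I_e$. Its ends are adjacent by Lemma 4. □

Thus a solution for an enlargement places each $I_e$ inside a convex set. The converse is not immediate. An arbitrary triangulation may link private nodes of distant agents, and convex sets chosen separately need not be the d-sepsets of any sectioning. The following algorithm repairs both defects using deletions alone.

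**Algorithm 1 (Localize)**

Description: The input is a chordal supergraph $H$ of $G$ and, for each hyperlink $e$, a convex set $Z_e\supseteq I_e$. Repeat the following for all hyperlinks $e$ until nothing changes.

1. Set $U^i=V_e^i\cup Z_e$ for $i=1,2$.
2. Delete from $H$ all links between $U^1\setminus Z_e$ and $U^2\setminus Z_e$.
3. For $i=1,2$ and each hyperlink $f$ on side $i$ of $e$, replace $Z_f$ by $Z_f\cap U^i$.

**Theorem 8** *Let $H$ be a chordal supergraph of $G$ over $V$ in which each $I_e$ is contained in a convex set $Z_e$. Then some enlargement with $I'_e\subseteq Z_e$ for all $e$ has a solution that is a subgraph of $H$.*

Proof:

Localize halts because it only deletes. It deletes no link of $G$, and no node of $I_f$ from $Z_f$. We check that processing $e$ preserves convexity and chordality. Note that the subgraphs induced on $U^1$ and on $U^2$ are unchanged, and that $Z_e$ remains convex.

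Suppose the new graph has a chordless cycle of length at least four. The cycle lies in neither $U^1$ nor $U^2$, so it contains some $x\in U^1\setminus Z_e$ and some $y\in U^2\setminus Z_e$. Walk from $x$ in both directions to the first nodes of $Z_e$. Both are reached before $y$, so they are distinct and not consecutive on the cycle. They are adjacent by convexity, a contradiction.

Next, let $f$ be on side $i$. Take a path in the new graph with ends in $Z_f\cap U^i$ and interior outside that set. Each maximal stretch outside $U^i$ is flanked by nodes of $Z_e$ and can be skipped, since $Z_e$ is convex. The remaining path has its interior outside the old $Z_f$. Its ends were therefore adjacent, and they still are.

When Localize halts, let $N'_t$ be the union of $N_t$ and the final sets $Z_f$ for the hyperlinks $f$ at $t$. Step 3 now changes nothing, so $N'_t\subseteq V_e^i\cup Z_e$ whenever $t$ is on side $i$ of $e$. Hence a node held on both sides of $e$ belongs to $Z_e$, and is held by both ends of $e$. It follows that the holders of each node form a subtree and that $I'_e=Z_e$.

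If no agent held both ends of a link of the final graph, some hyperlink $e$ would separate the holders of one end from those of the other. Neither end would be in $Z_e$, and step 2 would delete the link. So every link lies within some $N'_t$, and Lemma 7 applies. □

It remains to find one triangulation of $G$ in which every d-sepset has a small convex superset.

## 5 Disclosure between two agents

For two agents, the best clique size that bounded disclosure can guarantee is exactly $2k-1$. The upper bound is the familiar closure of marked clusters under branching points; see, for example, [6].

**Proposition 9**

*(1) Every sectioning between two agents has an enlargement with $|I'|\le2k|I|$ and a solution for it of clique size at most $2k-1$.*

*(2) For all $k\ge2$ and $d\ge1$, some chordal graph of clique size $k$ has a sectioning between two agents, with $|I|=2k-2$, such that every solution for an enlargement with $|I'|\le d$ has clique size at least $2k-1$.*

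Proof:

(1) For each node of $I$, mark a cluster of $J_0$ containing it. Also mark the clusters of degree at least three in the smallest subtree connecting these. At most $2|I|$ clusters are marked. Let $Z$ be their union.

Each component of unmarked clusters has at most two marked neighbors. If it has two, with sepsets $S$ and $S'$, add $S$ to all its clusters. Then $S\cup S'$ lies in one cluster. Since $|S|\le k-1$, all clusters have at most $2k-1$ nodes. Make them complete. Cutting all tree edges at marked clusters shows that $Z$ is convex, by Lemma 5. Now apply Theorem 8.

(2) Take the nodes $1,\dots,2(k-1)+k(d+1)$, and link two nodes when they differ by less than $k$. One agent holds all nodes. The other holds the first $k-1$ and the last $k-1$.

Let $H$ be a solution with $|I'|\le d$. Some block of $k$ consecutive nodes avoids $I'$, and lies in a component $K$ of $H-I'$. Each residue class modulo $k-1$ is a path through the block with both ends in $I$. On each of these paths, the nearest node of $I'$ on either side of the block is adjacent to $K$. These $2k-2$ nodes are pairwise adjacent by Lemma 7. By (J1), a clique of $H$ contains all of them and a node of $K$. □

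## 6 Triangulation from a hierarchy of regions

For many agents, we divide $G$ recursively while keeping boundaries small, as in [10]. We also allow one step to cut a region into a long sequence of slabs, provided that each d-sepset meets only a short part of the sequence.

**Definition 10** *A* region *is a nonempty connected set $C$ with $|\partial C|\le4k$. A* division *of $C$ is a sequence of* slabs *$S_i\subseteq C$ with* cores *$X_i\subseteq S_i$ such that:*

*(D1) Each node and each link of $G[C]$ lies in a slab, and the slabs containing any one node are consecutive.*

*(D2) The slabs meeting any one d-sepset lie among at most three consecutive slabs.*

*(D3) For each $i$, we have $S_i\cap S_{i+1}\subseteq X_i\cap X_{i+1}$ and $|X_i|\le3k$. Each component of $G[S_i\setminus X_i]$ is a region, called a* child *of $C$ at slab $i$.*

*A* hierarchy *is a finite tree of regions with root $V$, at depth 0, in which every region is divided in this way.*

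A node outside the cores lies in just one slab. Hence the children are disjoint, and a child $C'$ at slab $i$ satisfies

$$\partial C'\subseteq\partial C\cup X_i.\tag{1}$$

**Lemma 11** *Suppose slabs $S_i$ of a region $C$ satisfy (D1) and (D2). Let $X_i^0\subseteq S_i$ have at most $2k$ nodes and contain the intersections of $S_i$ with its neighboring slabs. Then there are cores $X_i\supseteq X_i^0$ satisfying (D3).*

Proof:

Choose a cluster $B$ of $J_0$ that halves $\partial C\cup X_i^0$, a set of at most $6k$ nodes. Put $X_i=X_i^0\cup(B\cap S_i)$. A component $C'$ of $G[S_i\setminus X_i]$ lies in one component of $G-B$. By (1), the nodes of $\partial C'\setminus B$ belong to $\partial C\cup X_i^0$, and they lie in that same component. Thus $|\partial C'|\le k+3k$. □

In particular, given a set $Y$, we may take the single slab $C$ with $X_1^0=B\cap C$, where $B$ halves $Y\cap C$. Each child then has at most half of $Y\cap C$. To *clear $Y$ from $C$* is to repeat this step until no undivided region obtained from $C$ meets $Y$. If $Y$ meets $C$, clearing takes at most $\log(2|Y\cap C|)$ levels.

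The next proposition turns a shallow hierarchy into small convex sets. To skip over levels, each cluster carries the boundaries of a few ancestors. This is a form of the shortcutting used in [2, 5, 9].

**Proposition 12** *Let $h>1$, and suppose that in some hierarchy all regions containing public nodes have depth less than $h$. For every integer $c\ge1$, $G$ has a chordal supergraph of clique size at most $(4c+3)k$ in which each d-sepset $I$ lies in a convex set of at most $34\,c\,k\,h^{1/c}|I|$ nodes.*

Proof:

[The triangulation] Put $b=\lceil h^{1/c}\rceil$. For a region $C$ at depth $\delta$ and $0\le j<c$, its *$j$-th anchor* is its ancestor at depth $b^j\lfloor\delta/b^j\rfloor$. The 0-th anchor is $C$ itself. Let $W(C)$ be the union of the boundaries of these $c$ anchors. It is disjoint from $C$ and has at most $4ck$ nodes.

Give slab $i$ of $C$ the cluster $W(C)\cup X_i$. Join the clusters of consecutive slabs, and join the cluster of slab $i$ to the first cluster of each child $C'$ at that slab. Each anchor of $C'$ is $C'$ or an anchor of $C$. So (1) gives

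$$W(C')\subseteq W(C)\cup X_i,\tag{2}$$

and the sepset of the tree edge above $C'$ is $W(C')$.

This is a JT for $G$. Each node $v$ lies in cores of exactly one region $C_v$, the deepest one containing it, and these cores are consecutive. If $v\in W(C)$, then $v$ is in all clusters of $C$ and, by (2), in the cluster above them. Since $W$ is empty at the root, continuing upward leads to a core containing $v$. So the clusters containing $v$ form a subtree.

For a link $uv$, assume $C_v$ is at least as deep as $C_u$. If $u\notin C_v$, then $u\in\partial C_v\subseteq W(C_v)$. Otherwise $C_u=C_v$, and both nodes are in the core of a slab containing the link. Either way, the link lies in a cluster.

Let $H$ be obtained by making all clusters complete. It is chordal, with clique size at most $(4c+3)k$.

[The set $Z$] Fix a d-sepset $I$. The regions meeting $I$ form a rooted subtree of the hierarchy. Call such a region *key* if it is $C_v$ for some $v\in I$, or if at least two of its children meet $I$. Every leaf of the subtree is of the first kind, so there are at most $2|I|$ key regions.

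The subtree is partitioned into downward paths, called *runs*. Each run starts at the root or at a child of a key region, and stops at the first key region it reaches.

Consider a run from depth $\delta_1$ to depth $\delta_2<b^c$. Call an interval $[\gamma,\gamma+b^j)$ *aligned* if $0\le j<c$ and $b^j$ divides $\gamma$. The maximal aligned intervals inside $[\delta_1,\delta_2)$ partition it, with at most $2(b-1)$ intervals of each length. *Mark* the first region of the run and the regions at the right endpoints of these intervals. The last region of the run is thereby marked.

For each key region, choose by (D2) a nonempty *window* of at most three consecutive slabs that includes all slabs meeting $I$. Let $Z$ be the union of the window clusters of the key regions and the sets $W(C)$ of the marked regions. Then $I\subseteq Z$.

Let $C$ and $C'$ be successive marked regions of a run, at depths $\gamma$ and $\gamma+b^j$, and let $P$ be the parent of $C'$. We claim that

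$$W(C')\subseteq W(C)\cup\partial C'\qquad\text{and}\qquad W(C)\subseteq W(P).\tag{3}$$

For $i\le j$, the $i$-th anchors of $C$ and $C'$ are these regions themselves, and $C$ is the $j$-th anchor of $P$. For $i>j$, no multiple of $b^i$ lies strictly between the two depths. So $C$ and $P$ have the same $i$-th anchor, and the $i$-th anchor of $C'$ is either that region or $C'$. This proves (3).

[Size] Count the nodes of $Z$ from the root downward. For the first region of a run, $W$ is empty or, by (2), lies in a window cluster already counted. By (3), each further mark adds at most $4k$ nodes. The window cores add at most $9k$. Hence

$$|Z|\le2|I|\,\big(8c(b-1)+9\big)\,k\le34\,c\,k\,h^{1/c}|I|.$$

[Convexity] Cut the JT at the edge above each marked region other than the root. The sepsets of these edges lie in $Z$. Each piece contains the clusters of exactly one marked region $C$, at its top.

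If $C$ is not key, the only cut below the piece is above the next marked region $C'$ of its run. Every node of $Z$ lies in $W(C)$ or occurs outside this piece. So the nodes of $Z$ in the piece lie in $W(C)\cup W(C')$. By (2) and (3), this set is contained in one cluster of the parent of $C'$.

If $C$ is key, all cuts below the piece are at its window clusters, which also contain $W(C)$. So the nodes of $Z$ in the piece are exactly those of the window clusters. Cut also all tree edges at these clusters. The window is connected in the JT, so each remaining part of the piece adjoins just one window cluster. That cluster contains all the nodes of $Z$ in the part.

In every final piece, the nodes of $Z$ form a complete set. By Lemma 5, $Z$ is convex. □

Clearing all public nodes from $V$ gives a hierarchy with $h=\log(2sn)$. This is essentially the logarithmic-depth decomposition of [1]. The next two sections replace the dependence on $n$ by a dependence on shape.

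## 7 Division along a hyperchain

Fix a path $t_0,\dots,t_L$ in $T$, called the *trunk*. If $T$ is a chain, the trunk can be all of $T$. The *position* of an agent is the index of the nearest trunk agent.

The positions of the agents holding a node $v$ form an interval $[lo(v),hi(v)]$. The intervals of adjacent nodes intersect. So the intervals of the nodes of a connected set $K$ unite to an interval $[lo(K),hi(K)]$, its *span*.

For a region $C$, define the *cross-section*

$$Q_i=\{v\in C: lo(v)\le i<hi(v)\}.$$

It is the part of $C$ in the d-sepset between $t_i$ and $t_{i+1}$, and is empty if there is no such hyperlink. Every connected subset of $C$ whose span contains $i$ and $i+1$ meets $Q_i$. The *load* of $K\subseteq C$ is $\max_i|K\cap Q_i|$, which is at most $s$.

We reduce the load using a number of levels independent of $L$. The use of long sequences to bound depth recalls Simon's factorization forests [12]. The difficulty here is that cross-sections may be too large to serve as cores. We show that where the load stays at its maximum, the region is connected across its width so often that it must have separators of at most $k$ nodes. This step uses a bramble in the sense of [11].

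**Lemma 13** *Let $C$ be a region of load $\lambda\ge1$. There are a division of $C$ and a set $Y\subseteq C$ such that each slab contains at most $10ks$ nodes of $Y$, and each connected subset of $C\setminus Y$ has load less than $\lambda$.*

Proof:

[The set $Y$] Call a connected subset of $C$ *full* if its load is $\lambda$. A full set contains an entire cross-section of size $\lambda$.

Choose a full set $K_1$ with least $hi$. Having chosen $K_j$, choose $K_{j+1}$ with least $hi$ among the full sets with $lo>hi(K_j)$, for as long as possible. This gives $K_1,\dots,K_M$, which are disjoint because their spans are. Put $\rho_j=hi(K_j)$, and let $Q_{i_j}\subseteq K_j$ have size $\lambda$. Set $i_j=-\infty$ for $j\le0$ and $i_j=+\infty$ for $j>M$. Then

$$i_j<\rho_j<i_{j+1}\qquad(1\le j\le M).\tag{4}$$

No node belongs to two of the sets $Q_{i_j}$. Hence for every $v\in C$,

$$lo(v)\le i_j\ \Longrightarrow\ hi(v)\le i_{j+1}.\tag{5}$$

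Let $Y_j=Q_{\rho_j-1}\cup Q_{\rho_j}$ and $Y=\bigcup_jY_j$. Each $Y_j$ has at most $2s$ nodes, and their intervals all contain $\rho_j$.

Given a full set $K$, take the least $j$ with $lo(K)\le\rho_j$. It exists because the selection stopped. The choice of $K_j$ gives $hi(K)\ge\rho_j$. The span of $K$ has at least two positions, so it contains $\rho_j$ and a neighboring position. Thus $K$ meets $Y_j$, and no full set avoids $Y$.

[Small separators] Group the sets $K_j$ into $z=\lfloor M/(k+1)\rfloor$ consecutive batches of $k+1$, ignoring any remainder. For batch $g$, put

$$\alpha_g=i_{(g-1)(k+1)+1},\qquad\beta_g=i_{g(k+1)}.$$

A *crossing path* for this batch is a path in $G[C]$ from a node with $lo\le\alpha_g$ to a node with $hi>\beta_g$. It meets $Q_{i_j}$, and hence $K_j$, for every $j$ in the batch.

So the sets $P\cup K_j$, with $P$ a crossing path and $j$ in the batch, are connected and pairwise intersecting. By (J1), a cluster $B$ of $J_0$ meets them all. Since $|B|\le k$, it misses one of the $k+1$ sets $K_j$. Therefore $B$ meets every crossing path.

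A crossing path with no proper crossing subpath uses only nodes with $hi>\alpha_g$ and $lo\le\beta_g$. Indeed, all its nodes after the first have $lo>\alpha_g$, and the interval of the first meets that of the second. The other inequality is symmetric. Hence

$$O_g=\{v\in B\cap C: hi(v)>\alpha_g,\ lo(v)\le\beta_g\}$$

also meets every crossing path, and $|O_g|\le k$.

[The slabs] Let $A_g$ be the union of those components of $G[C\setminus O_g]$ that contain a node with $lo\le\alpha_g$. Put $U_g=A_g\cup O_g$ and $U'_g=C\setminus A_g$. Each node and link of $G[C]$ lies in $U_g$ or in $U'_g$, and $U_g\cap U'_g=O_g$. As subsets of $C$,

$$\{lo\le\alpha_g\}\subseteq U_g\subseteq\{lo\le\beta_g\},\qquad\{hi>\beta_g\}\subseteq U'_g\subseteq\{hi>\alpha_g\}.\tag{6}$$

Since $\beta_g<\alpha_{g+1}$, the sets $U_g$ increase and the sets $U'_g$ decrease. Put $U'_0=U_{z+1}=C$, and define

$$S_g=U'_{g-1}\cap U_g\qquad(1\le g\le z+1).$$

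A node or link lies in $S_g$ for the least $g$ such that $U_g$ contains it. By monotonicity, the slabs containing a node are consecutive. Thus (D1) holds. Also $S_g\cap S_{g+1}\subseteq O_g$.

By (5) and (6), the interval of each node of $S_g$ lies inside

$$\big(\,i_{(g-2)(k+1)},\ i_{g(k+1)+1}\,\big].\tag{7}$$

These ranges are disjoint for indices differing by at least three. The nodes of a d-sepset are held by one agent, so their intervals share a position. This proves (D2). Lemma 11 now supplies the cores, with $X_g^0=(O_{g-1}\cup O_g)\cap S_g$ and $O_0=O_{z+1}=\emptyset$.

Finally, $S_g$ meets $Y_j$ only if $\rho_j$ lies in (7). By (4), this requires $(g-2)(k+1)\le j\le g(k+1)$. So $|S_g\cap Y|\le(2k+3)\cdot2s\le10ks$. □

## 8 Disclosure with hypertree organization

Root $T$ at any agent.

**Definition 14** *The* Strahler order *[13] of an agent with no children is 0. For any other agent, let $j$ be the largest order of a child. Its order is $j$ if only one child has order $j$, and $j+1$ otherwise.*

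*Let $p$ be the order of the root and $\Delta$ the maximum degree of $T$. The* branching index *of $T$ is $\eta=\max\{p,\lfloor\log\Delta\rfloor-1\}$.*

Always $\eta\le\log n$. A chain rooted at one end has $\eta=0$. Stars and complete binary trees have $\eta=\Theta(\log n)$.

A region is *below* an agent $t$ if its nodes are held only in the subtree rooted at $t$.

**Algorithm 2 (Divide)**

Description: The input is a region $C$ below an agent $t$. A *current* region is an undivided region obtained from $C$, initially $C$ itself.

1. Take as the trunk the longest downward path from $t$ whose agents have the same order as $t$.
2. While some current region has positive load, divide it by Lemma 13 and clear the resulting set $Y$ from each of its children.
3. Each current region now has a single position $i$ as its span. Clear from it the public nodes held by $t_i$.
4. Each current region that still contains a public node is below some agent $t'$ off the trunk whose parent is on the trunk. Call Divide on that region and $t'$.

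**Theorem 15** *Let*

$$h=\min\big\{\log(2sn),\ (p+1)\big(s\log(40ks)+\log(2s\Delta)\big)\big\}.$$

*For every integer $c\ge1$, every sectioning has an enlargement with*

$$|I'_e|\le34\,c\,k\,h^{1/c}\,|I_e|\quad\text{for all }e,$$

*and a solution for it of clique size at most $(4c+3)k$. Moreover, $h\le2(\eta+1)^2s\log(40ks)$.*

Proof:

By Proposition 12 and Theorem 8, it suffices to find a hierarchy whose regions with public nodes have depth less than $h$. The first term of the minimum was obtained in Section 6. For the second, run Divide on $V$ and the root of $T$.

An iteration of step 2 takes at most $1+\log(20ks)=\log(40ks)$ levels and lowers the load. Along any branch of the hierarchy, there are at most $s$ iterations in one call.

A connected set of load zero spans one position, as step 3 asserts. An agent holds at most $s\Delta$ public nodes, so that step takes at most $\log(2s\Delta)$ levels. Afterwards, a current region at position $i$ avoids all d-sepsets of $t_i$. Being connected, it either consists of private nodes of $t_i$ or is below a single child $t'$ of $t_i$ off the trunk. This justifies step 4.

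Such a child has smaller order than $t$. So the calls are nested at most $p+1$ deep, which gives the second term. In either construction, we finish the hierarchy by clearing all nodes from the remaining regions.

The last inequality follows from $p\le\eta$ and $\log(2s\Delta)\le\eta+\log(8s)$. □

For a chain, $c=1$ gives cliques of at most $7k$ nodes and d-sepsets of at most $68ks^2\log(40ks)$ nodes, however long the chain and however large the subnets. For an arbitrary hypertree, $c=\lceil\log h\rceil$ makes both the clique size and the enlargement factor $O(k\log\log(2sn))$.

## 9 Disclosure that cannot be avoided

We now show that the dependence on $\eta$ is necessary on every hypertree. The graphs we use need no fill-ins in a centralized triangulation.

**Theorem 16** *Let $T$ have branching index $\eta\ge1$, and let $m,q\ge1$ be integers. There is a chordal graph of clique size $q+2$ with a sectioning on $T$ such that:*

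*(1) every d-sepset has at most $(m+1)q+1$ nodes;*

*(2) every enlargement that has a solution of clique size at most $mq$ has a d-sepset of more than $\frac23\eta^{1/(m+1)}-1$ nodes.*

Proof:

[The graph] Let $\Gamma$ be a complete binary tree of height $\eta$, and let $\Gamma_y$ be its subtree rooted at $y$. A vertex counts as its own ancestor and descendant unless we say *proper*.

The graph $G$ has a node $r$ adjacent to all others. For each vertex $x$ of $\Gamma$, it has a complete set $[x]=\{(x,1),\dots,(x,q)\}$ of nodes *over* $x$. The second coordinate is the *layer*. If $y$ is a child of $x$, link $(x,l)$ to $(y,l')$ whenever $l'\le l$.

List $r$ first, and then the other nodes by depth and by layer. The earlier neighbors of each node form a complete set of at most $q+1$ nodes, with equality below the root of $\Gamma$. So $G$ is chordal with clique size $q+2$. Directing the links in this order gives a DAG whose moral graph is $G$.

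[The sectioning] Each vertex of $\Gamma$ has $m$ *registers*, all empty at the root. A child of $x$ inherits the registers of $x$, with one exception. If the depth of $x$ is congruent to $j\in\{1,\dots,m\}$ modulo $m+1$, then register $j$ of its left child is set to $x$.

For a vertex $y$ with parent $x$, let $I_y$ consist of $r$, the set $[x]$, and the sets $[a]$ for all $a$ in registers of $y$. Then $|I_y|\le(m+1)q+1$. At the root, put $I_y=\{r\}$. We make $I_y$ a d-sepset for every nonroot $y$.

Suppose $\eta=p$. From an agent of order $j\ge1$, following children of the same order leads to an agent with two children of order $j-1$. So $T$ contains a subdivision of $\Gamma$ whose edges become downward paths. The agent representing $y$ holds $I_y\cup[y]$. The agents strictly between those representing $y$ and its parent $x$ hold $I_y$. All other agents hold only $r$. This is a sectioning because $I_y\subseteq I_x\cup[x]$.

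Otherwise, some agent has at least $2^{\eta+1}$ neighbors. It holds all of $V$. Distinct neighbors hold the sets $I_y$, and all other agents hold only $r$.

In both cases (1) holds. Let $H$ be a solution for an enlargement whose d-sepsets have at most $d$ nodes. By Lemma 7, each $I_y$ with $y$ nonroot lies in a convex set $Z_y$ of at most $d$ nodes. We shall prove that

$$\eta\ge(m+1)(d+1)^{m+1}\tag{8}$$

forces a clique of $mq+1$ nodes in $H$. This implies (2), because $(m+1)^{1/(m+1)}<3/2$.

[A distance to subtrees] A *descending path in layer $l$* is a path $(x_0,l),(x_1,l),\dots$ of $H$ in which each $x_{i+1}$ is a proper descendant of $x_i$. For a proper ancestor $a$ of $y$, let $\mu_l(a,y)$ be the least number of links in such a path from $(a,l)$ to a node over $\Gamma_y$. Put $\mu(a,y)=\sum_l\mu_l(a,y)$. We use three properties.

(a) Each $\mu_l(a,y)$ is positive, and does not decrease when $y$ is replaced by a descendant. This is immediate.

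(b) If $a$ is in a register of $y$, then $\mu(a,y)\le d$. In layer $l$, follow the tree path from $a$ to the parent of $y$. Both ends are in $Z_y$, and successive nodes of $Z_y$ along it are adjacent by convexity. Appending $(y,l)$ gives a descending path with at most as many links as $Z_y$ has nodes in layer $l$. Sum over the layers.

(c) Suppose $y^*$ is a descendant of $y$ and $\mu(a,y^*)=\mu(a,y)$. Then each layer has a descending path from $(a,l)$ to a node over $\Gamma_{y^*}$ in which all nodes but the last are over proper ancestors of $y$. Indeed, (a) gives equality in every layer, so a shortest descending path to $\Gamma_{y^*}$ cannot enter $\Gamma_y$ before its last node.

[The descent] We walk down $\Gamma$, maintaining a current vertex $y$, an integer $0\le j\le m$, and vertices $a_i,y_i$ for $i\le j$, with the following invariants:

* $a_1,y_1,\dots,a_j,y_j,y$ occur in this order along a downward path, with repetitions allowed except that $a_i\ne y_i$;
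* register $i$ of $y$ contains $a_i$;
* $\mu(a_i,y_i)=\mu(a_i,y)$.

The *score* is the vector $(\mu(a_1,y_1),\dots,\mu(a_j,y_j),0,\dots,0)$. By (b), it lies in $\{0,\dots,d\}^m$. We start at the root with $j=0$. A move selects a descendant $y^*$ of $y$ without changing registers $1,\dots,j$, as follows.

If $j<m$, follow right children to the first vertex $x$, possibly $y$ itself, whose depth is congruent to $j+1$ modulo $m+1$. Let $y^*$ be its left child.

If $j=m$, descend $(m+1)d$ levels. Choose freely at depths divisible by $m+1$, and take the right child elsewhere. There are $2^d>d$ possible endpoints, with disjoint subtrees. Choose an endpoint $y^*$ such that no node over $\Gamma_{y^*}$ is in $Z_y$.

The move has one of three outcomes.

1. Some $i\le j$ has $\mu(a_i,y^*)>\mu(a_i,y_i)$. Take the least such $i$, set $j=i$ and $y_i=y^*$, and continue from $y^*$.
2. There is no such $i$, and $j<m$. Set $a_{j+1}=x$ and $y_{j+1}=y^*$, increase $j$ by one, and continue from $y^*$.
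3. There is no such $i$, and $j=m$. Stop.

The first two outcomes preserve the invariants and increase the score lexicographically. So there are at most $(d+1)^m$ moves, each descending at most $(m+1)d$ levels. By (8), $\Gamma$ is deep enough for the walk to reach outcome 3.

[The clique] At that point, the nodes over $\Gamma_{y^*}$ are connected and avoid $Z_y$. They lie in one component $K$ of $H-Z_y$.

For each $i\le m$ and each layer $l$, apply (c) to $a_i$, $y_i$ and $y^*$. The resulting path starts in $Z_y$ and ends in $K$, so its last node in $Z_y$ is adjacent to $K$. That node is in layer $l$, over the tree path from $a_i$ to the parent of $y_i$. These $m$ tree paths are disjoint, so we obtain $mq$ distinct nodes. Together with $r$, they lie in the boundary of $K$ in $H$, which is complete by convexity. □

Taking $q=k-2$ and $m=2c$ gives the lower bound stated in the abstract, since $ck\le mq$ for $k\ge4$. The two theorems yield the following characterization.

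**Corollary 17** *For a family of rooted hypertrees, the following are equivalent.*

*(1) The branching index is bounded on the family.*

*(2) For some function $f$, every sectioning on a member of the family has an enlargement with d-sepsets of at most $f(k,s)$ nodes and a solution for it of clique size at most $7k$.*

*(3) The same holds with $7k$ replaced by some function $g(k)$.*

Proof:

Theorem 15 with $c=1$ shows that (1) implies (2), and (2) implies (3) trivially. Assume (3), and apply Theorem 16 with $q=1$ and $m=\lceil g(3)\rceil$. Every member with $\eta\ge1$ then satisfies $\frac23\eta^{1/(m+1)}-1<f(3,m+2)$, which bounds $\eta$. □

## 10 Complexity analysis

Given $J_0$, the enlargement and solution of Theorem 15 can be computed in time polynomial in $|V|$, $n$ and $c$. The JT $J_0$ need not be optimal, so it may come from any triangulation heuristic.

The clusters needed in Lemmas 11 and 13 are found by testing each cluster of $J_0$. To find a full set within a given range of positions, we test the components of the subgraph on the nodes of the region whose intervals lie in that range. The hierarchy has depth $O(h+\log|V|)$, and the regions at each depth are disjoint. Localize makes at most $|V|^2+n|V|$ deletions.

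This computation reads the whole graph. Theorem 15 bounds what the compiled MSBN exposes to the agents, and is not a message-passing protocol for selecting the nodes. To keep the selection itself private, one can use a trusted compiler or, under its usual assumptions, general secure multiparty computation [7]. Theorem 16 holds however the nodes are selected.

## 11 Conclusion

Keeping subnets private can cost an unbounded factor in clique size. We have shown that on chains, and on all hypertrees of bounded branching index, a disclosure depending only on $k$ and $s$ reduces this cost to a constant factor. No other family of hypertrees has this property. In general, for fixed $k\ge4$ and $c$ and sufficiently large fixed $s$, the worst-case d-sepset size needed for cliques of $(4c+3)k$ nodes grows with the branching index as $\eta^{\Theta(1/c)}$.

The constant in this exponent and the best dependence on $s$ remain undetermined. We also leave open whether the disclosed nodes can be selected by a protocol as simple as the exchange of fill-ins in [14].

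## References

[1] H.L. Bodlaender. NC-algorithms for graphs with small treewidth. In *Proc. 14th Workshop on Graph-Theoretic Concepts in Computer Science*, 1988.

[2] H.L. Bodlaender and T. Hagerup. Tree decompositions of small diameter. In *Proc. 23rd Symp. on Mathematical Foundations of Computer Science*, 1998.

[3] M. Bojańczyk and M. Pilipczuk. Optimizing tree decompositions in MSO. arXiv:1701.06937, 2017.

[4] M. Farber and R.E. Jamison. Convexity in graphs and hypergraphs. *SIAM J. on Algebraic and Discrete Methods*, 7(3):433–444, 1986.

[5] A. Filtser and H. Le. Low treewidth embeddings of planar and minor-free metrics. In *Proc. 63rd IEEE Symp. on Foundations of Computer Science*, 2022.

[6] F.V. Fomin, D. Lokshtanov, N. Misra, and S. Saurabh. Planar F-deletion: approximation, kernelization and optimal FPT algorithms. In *Proc. 53rd IEEE Symp. on Foundations of Computer Science*, 2012.

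[7] O. Goldreich, S. Micali, and A. Wigderson. How to play any mental game. In *Proc. 19th ACM Symp. on Theory of Computing*, 1987.

[8] M.C. Golumbic. *Algorithmic Graph Theory and Perfect Graphs*. Academic Press, 1980.

[9] H. Le, L. Milenković, S. Solomon, and C. Than. Tree-like shortcuttings of trees. arXiv:2510.14918, 2025.

[10] N. Robertson and P.D. Seymour. Graph minors XIII: the disjoint paths problem. *J. of Combinatorial Theory, Series B*, 63:65–110, 1995.

[11] P.D. Seymour and R. Thomas. Graph searching and a min-max theorem for tree-width. *J. of Combinatorial Theory, Series B*, 58:22–33, 1993.

[12] I. Simon. Factorization forests of finite height. *Theoretical Computer Science*, 72:65–94, 1990.

[13] A.N. Strahler. Quantitative analysis of watershed geomorphology. *Transactions of the American Geophysical Union*, 38(6):913–920, 1957.

[14] Y. Xiang. Cooperative triangulation in MSBNs without revealing subnet structures. *Networks*, 37(1):53–65, 2001.

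[15] Y. Xiang and A. Alshememry. Privacy sensitive construction of junction tree agent organization for multiagent graphical models. In *Proc. 9th Conf. on Probabilistic Graphical Models*, PMLR 72:523–534, 2018.

[16] Y. Xiang and F.V. Jensen. Inference in multiply sectioned Bayesian networks with extended Shafer-Shenoy and lazy propagation. In *Proc. 15th Conf. on Uncertainty in Artificial Intelligence*, 1999.

[17] Y. Xiang, D. Poole, and M.P. Beddoes. Multiply sectioned Bayesian networks and junction forests for large knowledge based systems. *Computational Intelligence*, 9(2):171–220, 1993.
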